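# Optimal Triplet Embedding of Dense Catalogs under the Bisector Probit Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Chumbalov, Maystre and Grossglauser search among $n$ objects without features by learning an embedding from noisy answers to the question "Is the target closer to $i$ or to $j$?". In their probit model, the displayed pair matters only through its bisecting hyperplane. We determine how accurately $m$ such answers can reveal the latent features. We fix the dimension $d\ge2$ and a known noise level, and consider catalogs that fill the unit cube at resolution $O(n^{-1/d})$. For large $n$ and $m\ge Cn\log^2n$, the minimax mean squared error per object, up to isometry, has order $(\log n)/m$ if $d=2$ and $n^{1-2/d}/m$ if $d\ge3$. The lower bound holds for every adaptive choice of triplets. When also $m\le n^2$, the matching algorithm can collect its answers at the start of searches for uniformly random targets. These rates are polynomially smaller than the parameter-counting rate $n/m$. If the triplets are fixed in advance, or if the classical Thurstone model is used instead, the worst-case error is $\Omega(n/m)$, up to a factor $\log m$ for fixed triplets in the plane.

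## 1. Introduction

A person who cannot describe a face can often say which of two photographs resembles it more. Comparison-based search turns this ability into a retrieval method. To choose useful pairs, the system needs a map of its catalog, and when no features are available it must learn the map from the answers themselves.

Chumbalov et al. (2020) proposed such a system, Learn2Search. It rests on a probit oracle whose reliability depends on the distance from the target to the bisector of the displayed pair. They chose this model because classical comparison models reward pairs merely for being far apart. They give a convergence theorem for search with known features and show experimentally that the learned embedding improves with data. They give no bound on how fast it can improve.

Counting parameters suggests an answer. There are $dn$ unknowns and $m$ noisy bits, so one expects a squared error of order $n/m$ per object. For this oracle, that guess is wrong. If two objects are at distance $r$, moving one of them sideways by $r$ turns their bisector through a constant angle, which a distant target detects with a constant number of answers. The normalization that removes the advantage of distant pairs therefore makes close pairs very informative about the features.

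We determine the size of this effect for catalogs that fill a cube of fixed dimension at resolution $O(n^{-1/d})$, with fixed noise. We make three contributions. First, we prove a lower bound for all adaptive learners, which includes Learn2Search with any query rule and any embedding method. Second, we give an algorithm that matches it up to a constant. Third, we show that both adaptivity and the normalization are needed. For large $n$ and $m\ge Cn\log^2n$, the minimax squared errors are as follows.

| Oracle and choice of triplets | $d=2$ | $d\ge3$ |
|---|---|---|
| Bisector, adaptive | $\Theta((\log n)/m)$ | $\Theta(n^{1-2/d}/m)$ |
| Bisector, fixed in advance | $\Omega(n/(m\log m))$ | $\Omega(n/m)$ |
| Thurstone, adaptive | $\Omega(n/m)$ | $\Omega(n/m)$ |

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the lower bounds, Section 5 presents the algorithm, and Section 6 concludes. The main text sketches the arguments, and the supplementary material proves them in full.

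## 2. Related Work

**Comparison-Based Search.** The oracle is that of Chumbalov et al. (2020). Canal et al. (2019) study similar noise models for locating one point among items with known features. In our problem, all the features are unknown.

**Triplet Embedding.** For exact answers, Jamieson and Nowak (2011) show that determining all comparisons takes $\Omega(dn\log n)$ queries, and that random queries do not attain this bound.

For noisy answers, the closest works are Jain et al. (2016) and Ghosh et al. (2019). The former bound prediction and recovery errors for random triplets. The latter estimate squared distances to landmarks with error $O(\sqrt{n\log n/m})$ in fixed dimension, and recover the embedding from them. Both apply a link function to an unnormalized difference of squared distances. On the empirical side, Lohaus et al. (2019) report that elaborate triplet selection often fails to beat random selection.

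We know of no earlier embedding rate for the bisector oracle, and of no earlier proof that adaptivity reduces the error of noisy triplet embedding by a power of $n$.

**Localization from Relative Measurements.** Recovering points from pairwise directions is the subject of bearing rigidity theory (Zhao and Zelazo, 2016), whose linear constraints we use. Barooah and Hespanha (2009) show that the variance of linear estimation from noisy differences grows logarithmically with distance in planar networks and stays bounded in three-dimensional ones. The same phenomenon causes our planar logarithm. In our setting, the network, the coordinate system and the directions must all be extracted from binary answers.

We also use Assouad's method (see Tsybakov, 2009), the classical derivation of Korn-type inequalities from Nečas's inequality, and unbiased estimation by randomizing a series (Rhee and Glynn, 2015). Chayti et al. (2026) have already given unbiased estimators of comparison gaps, including for the probit link. Our Lemma 2 is a simple variant, included for completeness.

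## 3. Preliminaries

Fix $d\ge2$, a noise level $\sigma>0$ and a constant $\kappa\ge2\sqrt d$, all known to the learner. Positive constants $c,C$ depend only on these three numbers and may change between occurrences. Throughout, $n$ is larger than such a constant.

A *catalog* is a tuple $X=(x_1,\dots,x_n)$ of distinct points in $Q=[0,1]^d$. It is *dense* if every point of $Q$ is within $h=\kappa n^{-1/d}$ of some $x_i$. No separation between objects is assumed.

For $i\ne j$, the bisector of the pair $(i,j)$ has normal and offset

$$w_{ij}=\frac{x_i-x_j}{|x_i-x_j|},\qquad b_{ij}=-w_{ij}\cdot\frac{x_i+x_j}{2}.$$

A *query* is such a pair together with a target $t\in[n]$. Its answer $Y\in\{\pm1\}$ satisfies

$$\Pr(Y=1)=\Phi\big(s(i,j;t)/\sigma\big),\qquad s(i,j;t)=w_{ij}\cdot x_t+b_{ij},\tag{1}$$

where $\Phi$ is the standard normal distribution function. Every query, repeated or not, has fresh noise. Note that $|s|\le\sqrt d$. The *Thurstone oracle* replaces $s$ by the unnormalized score $|x_t-x_j|^2-|x_t-x_i|^2$.

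A *learner* makes at most $m$ queries, with adaptivity and randomization allowed, and outputs $\hat X$. It is *non-adaptive* if its queries do not depend on the answers. Its loss is

$$L(\hat X,X)=\min_g\frac1n\sum_{i=1}^n|g(\hat x_i)-x_i|^2,$$

where $g$ ranges over the isometries of $\mathbb R^d$. Its *risk* is the supremum of $\mathbb E L$ over dense catalogs.

This learner may choose any target, including $t\in\{i,j\}$. We also consider the more restrictive *search protocol*. There, each search has a hidden, independent, uniformly random target. The learner chooses only the pairs, and a search ends without an answer as soon as its target is displayed.

Finally, put

$$\Gamma(n)=\begin{cases}\log n,&d=2,\\ n^{1-2/d},&d\ge3.\end{cases}$$

This is the order of $\sum|k|^{-2}$ over the nonzero integer vectors $k\in\mathbb Z^d$ with $|k|\le n^{1/d}$.

## 4. Limits on Learning the Features

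### 4.1 Adaptive Learners

**Theorem 1.** *If $m\ge n\log^2n$, every learner for the oracle (1) has risk at least $c\,\Gamma(n)/m$.*

*Proof sketch.* Deform a grid by a sum of sine waves with random signs. A wave of frequency $k$ and amplitude $a$ turns every bisector by $O(a|k|)$, however close the pair is. Its sign therefore cannot be determined when $a\le c/(|k|\sqrt m)$. The waves are orthogonal, so their squared amplitudes add up to $c\,\Gamma(n)/m$. ∎

A learner can simulate searches whose targets are drawn independently of the features. Theorem 1 therefore covers every embedding computed from $m$ answers to such searches.

### 4.2 What the Fast Rate Requires

**Theorem 2.** *Let $m\ge n$.*

*(a) For the oracle (1), every non-adaptive learner has risk at least $cn/m$ if $d\ge3$, and at least $cn/(m\log m)$ if $d=2$.*

*(b) For the Thurstone oracle, every learner has risk at least $cn/m$.*

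*(c) For either oracle, every learner has risk at least $c\,4^{-m/n}$.*

*Proof sketch.* Shift many randomly placed objects independently by $\pm a$. A pair fixed in advance is rarely close enough to magnify a shift, and the Thurstone oracle never magnifies it. A typical object occurs in only $O(m/n)$ queries, which gives (a) and (b). Part (c) is a counting argument. ∎

## 5. Learning at the Optimal Rate

### 5.1 Reading a Bisector

Let $\Sigma$ be the covariance matrix of the catalog. Over a uniformly random target, the scores of two pairs $\pi,\pi'$ have covariance $w_{\pi'}^T\Sigma w_\pi$. Correlating the answers for $\pi$ with those for $d$ reference pairs therefore measures a fixed linear image of $w_\pi$.

After a one-time calibration, a constant expected number of queries gives a nearly unbiased *reading* of $(w_\pi,b_\pi)$. Its variance is bounded regardless of the distance between the two objects.

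### 5.2 Refining the Embedding

Suppose that all objects are known to within a small fraction of $r$. We can then select objects that nearly form a grid of spacing $r$ and read the directions between neighbors. These directions determine the grid up to translation and scale, and locating two of its corners fixes both. Every object is then triangulated from two nearby grid objects. We call this procedure Refine. Repeating it and taking medians allows us to halve $r$.

> **Algorithm 1: BearingEmbed**
>
> 1. Select reference pairs, calibrate the readings, and locate one object $o$.
> 2. Locate every object $i$ coarsely by reflecting $o$ across the bisector of $(i,o)$.
> 3. For $r=\frac1{20d},\frac1{40d},\dots$, down to order $n^{-1/d}$, run Refine $O(\log m)$ times and take coordinatewise medians.
> 4. Run Refine once at the finest spacing with a constant fraction of the budget, and output the result.

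### 5.3 Error of BearingEmbed

**Theorem 3.** *There is a constant $C_0$ such that, for $m\ge C_0n\log^2n$, BearingEmbed makes at most $m$ queries to the oracle (1) and has risk at most $C\,\Gamma(n)/m$.*

*If also $m\le n^2$, the same holds in the search protocol. The algorithm then uses at most $m$ searches and asks $O(1)$ queries in expectation at the start of each. Queries needed to finish those searches are neither used nor counted.*

*Proof sketch.* A discrete Korn inequality shows that the directions control all differences between neighboring grid objects, up to a common dilation. We solve the direction constraints by a contracting iteration with fresh readings at every step, so that noise does not turn into bias. The Green's function of the grid converts errors in differences into errors in positions and contributes the factor $\Gamma(n)$. ∎

Consider the number of queries needed for risk $n^{-2/d}$, that is, to locate objects to within the spacing of the catalog. By Theorems 2 and 3, it lies between $cn\log n$ and $Cn\log^2n$. With the Thurstone oracle, it is at least $cn^{1+2/d}$. Without adaptivity, it is at least $cn^{1+2/d}$ for $d\ge3$ and $cn^2/\log n$ for $d=2$.

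## 6. Conclusion

For dense catalogs with fixed dimension and noise, the optimal embedding error under the bisector oracle has order $\Gamma(n)/m$ once $m\ge C_0n\log^2n$. We have not determined the rate for smaller budgets or its dependence on $d$ and $\sigma$.

The gain over $n/m$ relies on the model being accurate for nearly identical pairs and distant targets. Whether people answer such questions according to (1) can be tested, and our results show that the attainable accuracy depends heavily on it.

## A. Supplementary Material

Sections B, C and D prove Theorems 1, 2 and 3. The standard basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$, and $\mu,\nu$ index coordinates.

## B. Proof of Theorem 1

### B.1 Tools for the Lower Bounds

Let $K$ be the largest integer with $(2K+1)^d\le n/2$, so that $2K\ge n^{1/d}/2$. Assign one *grid object* to each point of $\{0,\frac1{2K},\dots,1\}^d$, and call the other $n'\ge n/2$ objects *spare*.

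A catalog is dense whenever each grid object is within $1/(8K)$ of its grid point, because

$$\frac{\sqrt d}{4K}+\frac1{8K}\le2\sqrt d\,n^{-1/d}.$$

A grid object is *pinned* if its grid point has first coordinate at most $1/2$. In all catalogs of Sections B and C, the pinned objects sit exactly at their grid points.

**Lemma 1.** *Any two such catalogs satisfy $\frac1n\sum_i|x_i'-x_i|^2\le C\,L(X',X)$.*

*Proof.* There are at least $cn$ pinned points, and their covariance matrix is at least $cI$. Hence every affine map $\phi$ satisfies

$$\max_Q|\phi|^2\le\frac Cn\sum_{i\text{ pinned}}|\phi(x_i)|^2.$$

Take $\phi=g-\mathrm{id}$, where $g$ attains $L(X',X)$. For pinned $i$ we have $\phi(x_i)=g(x_i')-x_i$, so $\max_Q|\phi|^2\le CL(X',X)$. Now use $|x_i'-x_i|\le|\phi(x_i')|+|g(x_i')-x_i|$. ∎

The function $\sqrt L$ is a pseudometric. Suppose that $X$ belongs to a finite family of such catalogs, and let $\tilde X$ be the member closest to $\hat X$. Then $L(\tilde X,X)\le4L(\hat X,X)$, so

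$$L(\hat X,X)\ge\frac cn\sum_i|\tilde x_i-x_i|^2.\tag{2}$$

Let $s,s'$ be the scores under two catalogs $X,X'$. An answer is the sign of an $\mathcal N(s,\sigma^2)$ variable. By data processing and the chain rule, the laws of the transcripts satisfy

$$\mathrm{KL}(P_X\|P_{X'})\le\frac1{2\sigma^2}\,\mathbb E_X\sum_{\text{queries}}(s-s')^2.\tag{3}$$

For the oracle (1), the inequality $\big|p/|p|-q/|q|\big|\le2|p-q|/|p|$ gives

$$|s-s'|\le2\sqrt d\,\frac{|(x_i-x_j)-(x_i'-x_j')|}{|x_i-x_j|}+2\max_{l\in\{i,j,t\}}|x_l-x_l'|.\tag{4}$$

### B.2 The Construction

Give each object a base position $\alpha_i$. Grid objects use their grid points. Spare objects use distinct non-grid points of $Q$ with first coordinate below $1/4$.

For $k\in\{1,\dots,K-1\}^d$, let $\psi_k(x)=\prod_\mu\sin(2\pi k_\mu x_\mu)$ on $[1/2,1]^d$, and let $\psi_k=0$ elsewhere. This function is $2\pi|k|$-Lipschitz. By the orthogonality of discrete sines,

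$$\sum_i\psi_k(\alpha_i)\psi_{k'}(\alpha_i)=(K/2)^d\,\mathbf 1\{k=k'\}.\tag{5}$$

For signs $\omega=(\omega_k)$ and a small constant $c_0$, set

$$x_i^\omega=\alpha_i+\sum_k\omega_ka_k\psi_k(\alpha_i)\,\mathbf e_1,\qquad a_k=\frac{c_0}{|k|\sqrt m}.$$

The sum $\sum_ka_k^2$ has order $c_0^2\,\Gamma(n)/m$.

*Most signs give dense catalogs.* Call $\omega$ *admissible* if no object moves by more than $1/(8K)$. We have $K^2\Gamma(n)\le Cn\log n$ and $m\ge n\log^2n$. By Hoeffding's inequality, the fraction of inadmissible sign vectors is at most

$$2n\exp\Big(-\frac1{128K^2\sum_ka_k^2}\Big)\le2n\exp\Big(-\frac{\log n}{Cc_0^2}\Big)\le\frac14$$

for small $c_0$.

Only grid objects in the interior of $[1/2,1]^d$ move. Their base positions are at least $1/(2K)$ from all other base positions and from the boundary of $Q$. An admissible $\omega$ therefore defines a dense catalog with

$$|x_i^\omega-x_j^\omega|\ge|\alpha_i-\alpha_j|/2\quad\text{for all }i,j.$$

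*No sign can be determined.* Let two admissible vectors differ only at $k$. Each object's two positions differ by at most $2a_k$, and the two values of $x_i-x_j$ differ by at most $4\pi a_k|k||\alpha_i-\alpha_j|$. By (4), every score changes by at most $Ca_k|k|=Cc_0/\sqrt m$. By (3) and Pinsker's inequality, the two transcripts have total variation distance at most $1/2$ when $c_0$ is small.

Let $\tilde\omega$ index the admissible catalog closest to $\hat X$. Under the two vectors just considered, the probabilities that $\tilde\omega_k$ is wrong sum to at least $1/2$. Flipping coordinate $k$ partitions all sign vectors into pairs, and at least half of these pairs have two admissible members. Thus $\Pr(\tilde\omega_k\ne\omega_k)\ge1/8$ for a uniformly random admissible $\omega$. By (2) and (5),

$$\mathbb EL\ge c\sum_ka_k^2\Pr(\tilde\omega_k\ne\omega_k)\ge c\,\Gamma(n)/m.\qquad∎$$

## C. Proof of Theorem 2

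Keep all grid objects at their grid points. We bound the average loss under a prior, so we may fix the learner's random seed.

**Parts (a) and (b).** For each spare object, independently draw $\alpha_i$ uniformly from $[1/4,3/4]^d$ and a uniform sign $\omega_i$. Set $x_i=\alpha_i+a\omega_i\mathbf e_1$, where $a\le1/4$. The result is almost surely a dense catalog. Let $\mathrm{KL}_i$ be the divergence (3) caused by flipping $\omega_i$. Each query is affected by at most three of these flips.

In (b), a flip changes the score by at most $Ca$. Hence $\mathbb E\sum_i\mathrm{KL}_i\le Cma^2$.

In (a), consider one query $(i,j;t)$, which is now fixed. Flipping a target that is not displayed changes the score by at most $2a$. By (4) and $|s|\le\sqrt d$, flipping a displayed object changes it by at most $C\min\{1,a/|x_i-x_j|\}$. If the pair contains a spare object, then $x_i-x_j$ has density at most $2^d$. The mean squared change is therefore at most

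$$C\int_{|z|\le\sqrt d}\min\{1,a^2/|z|^2\}\,dz\le\begin{cases}Ca^2\log(1/a),&d=2,\\ Ca^2,&d\ge3.\end{cases}$$

Choose $a^2=c_0n/(m\log m)$ in part (a) with $d=2$, and $a^2=c_0n/m$ otherwise. For small $c_0$, the average of $\mathbb E\,\mathrm{KL}_i$ over spare objects is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Every estimator of $\omega$, even one given $\alpha$, thus gets at least $n'/4$ signs wrong in expectation. Applying (2) conditionally on $\alpha$ gives $\mathbb EL\ge ca^2$.

**Part (c).** Draw the spare objects independently and uniformly from $Q$. The learner has at most $2^m$ possible outputs. By Lemma 1, the vectors of spare positions for which a given output has loss at most $\rho^2$ lie in a ball of radius $C\rho\sqrt n$ in $\mathbb R^{dn'}$. This ball has volume at most $(C'\rho)^{dn'}$.

Choose $\rho$ so that $C'\rho=2^{-1-m/n}$. Since $dn'\ge n$, the probability of loss at most $\rho^2$ is at most $2^m2^{-n-m}\le1/2$. Hence $\mathbb EL\ge\rho^2/2\ge c\,4^{-m/n}$. ∎

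## D. Proof of Theorem 3

We use two standard facts.

First, for each fixed $\rho>0$ and large $n$, every ball of radius $\rho$ centered in $Q$ contains at least $c(\rho)n$ objects of a dense catalog. This follows by packing its intersection with $Q$ with disjoint balls of radius $h$. In particular, $cI\preceq\Sigma\preceq dI$.

Second, suppose that a real estimate is within a given tolerance with probability at least $3/4$. Then the median of $\lceil C\log m\rceil$ independent copies is within that tolerance with probability at least $1-m^{-3}$. We take medians of vectors coordinatewise.

### D.1 From Answers to Readings

**Lemma 2.** *There is an estimator $\hat s$ of $s(i,j;t)$ with $\mathbb E\hat s=s$ and $\mathbb E\hat s^2\le C$. It repeats the query a positive number of times, drawn in advance from a fixed distribution with an exponential tail.*

*Proof.* Let $f(z)=\sigma\Phi^{-1}((1+z)/2)$. Then $s=f(z)$ for $z=\mathbb EY$, and $|z|\le z_0:=2\Phi(\sqrt d/\sigma)-1<1$.

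Since $f''=f\,(f')^2/\sigma^2$, induction shows that $f$ and all its derivatives are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, such a function equals its Maclaurin series on $[0,1)$. As $f$ is odd, $f(z)=\sum_{k\ge1}c_kz^k$ on $(-1,1)$, with $c_k\ge0$.

Fix an integer $\ell$ with $\zeta:=(z_0^2+1/\ell)^{1/2}<1$. Draw $k$ with probability $c_k\zeta^k/f(\zeta)$. This distribution has an exponential tail because $\zeta<1$. Form $k$ independent averages $Z_1,\dots,Z_k$ of $\ell$ answers each, and return

$$\hat s=f(\zeta)\prod_{l=1}^k(Z_l/\zeta).$$

As $\mathbb EZ_l^2\le\zeta^2$, we have $\mathbb E\hat s^2\le f(\zeta)^2$. Also $\mathbb E\hat s=\sum_kc_kz^k=s$. ∎

**Probes.** From now on, offsets $b_\pi$ are measured with the centroid of the catalog as origin. Given reference pairs $\pi_1,\dots,\pi_d$, let $W$ be the matrix with rows $w_{\pi_\mu}^T$.

A *probe* of a pair $\pi$ draws independent uniform targets $t,t'$. For each target, it applies Lemma 2 independently to $\pi_1,\dots,\pi_d$ and $\pi$, obtaining $\hat s_1,\dots,\hat s_d$ and $\hat s$. It returns

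$$\hat v=\Big(\tfrac12\big(\hat s_\mu(t)-\hat s_\mu(t')\big)\big(\hat s(t)-\hat s(t')\big)\Big)_{\mu\le d},\qquad\hat b=\hat s(t).$$

By conditional independence, a probe has bounded second moment and mean $(v_\pi,b_\pi)$, where $v_\pi=W\Sigma w_\pi$.

In the search protocol, a probe uses two searches and does not need to know their targets. If either target belongs to one of the $d+1$ pairs, the probe returns zero. This event has probability at most $C/n$, and the conditional means given the targets are bounded. The mean therefore changes by at most $C/n$, which is at most $C/\sqrt m$ when $m\le n^2$. The rest of the proof allows probes a bias of $C/\sqrt m$, so it covers both protocols.

By a Chernoff bound, $M=\lfloor cm\rfloor$ probes use at most $m$ queries with probability at least $1-1/m$, for a suitable $c\le1/2$. We will make at most $M$ probes.

**Lemma 3 (calibration).** *After at most $M/3$ probes, the following holds on an event $\mathcal A$ of probability at least $1-C/m$. There are orthonormal coordinates centered at the centroid, and a number $\delta$, such that:*

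1. *the learner knows an object $o$ and a point within $\delta$ of $x_o$;*
2. *each further probe of any pair $\pi$ yields a reading with second moment at most $C$ and mean within $\delta$ of $(w_\pi,b_\pi)$;*
3. *$\delta^2\le C(\log m)/m$, and $\mathbb E[\delta^2\mathbf 1_{\mathcal A}]\le C/m$.*

*Proof.* A *frame* is a tuple of distinct objects $o,p_1,\dots,p_d,p_1',\dots,p_d'$, with reference pairs $\pi_\mu=(p_\mu,o)$. The *model positions* of $o,p_\mu,p_\mu'$ are the points $0,\mathbf e_\mu/2,\mathbf e_\mu$ of $Q$. Let $w_\pi^\circ$ be the normal of a pair $\pi$ at the model positions.

The *data* of a frame are the vector $\theta=(v_\pi,b_\pi)_\pi$, indexed by its ordered pairs. Let $V$ be the matrix with columns $v_{\pi_\mu}$. Call any vector of this format *$l$-good* if $V$ is invertible and

$$|\theta|\le lC_1,\qquad\|V^{-1}\|\le lC_1,\qquad|V^{-1}v_\pi-w_\pi^\circ|\le l\varepsilon_0\ \text{ for all }\pi.$$

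Here $C_1$ is large and $\varepsilon_0$ is small. The set of $l$-good vectors is compact and lies in the interior of the set of $(l+1)$-good vectors.

*The data determine the coordinates.* For a 4-good vector, put $c_\pi=V^{-1}v_\pi$. Solve the linear equations

$$c_\pi^TGc_\pi=1,\qquad\pi\in\{(p_\mu,o)\}_\mu\cup\{(p_\mu,p_\nu)\}_{\mu<\nu},\tag{6}$$

for a symmetric matrix $G$. Set

$$H=G^{1/2}V^{-1},\qquad R_\pi(x)=x-2\big((Hv_\pi)\cdot x+b_\pi\big)Hv_\pi.$$

Then solve the following $d$ linear equations for $x$:

$$\mathbf e_\mu\cdot\big(R_{(o,p_\mu')}R_{(p_\mu',p_\mu)}R_{(p_\mu,o)}(x)-x\big)=0,\qquad\mu\le d.\tag{7}$$

The matrices of both square systems depend only on the $c_\pi$. If all $c_\pi=w_\pi^\circ$, then (6) has the unique solution $G=I$, and (7) has matrix $-2I$. For small $\varepsilon_0$, both systems remain invertible and $G$ remains positive definite. The map $\theta\mapsto(H,x)$ is then smooth near the compact set of 4-good vectors, so it is bounded and Lipschitz on that set.

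Now let $\theta$ be the true data of a frame, and suppose that they are 4-good. Then $V=W\Sigma W^T$, so $W$ is invertible and $V^{-1}v_\pi=W^{-T}w_\pi$ for *every* pair $\pi$ of the catalog. Since normals have length one, the solution of (6) is $G=WW^T$.

The data are invariant under orthogonal changes of coordinates. By polar decomposition, we may choose coordinates in which $W$ is symmetric positive definite. Then $G^{1/2}=W$, and $Hv_\pi=w_\pi$ for every pair. Each $R_\pi$ is the reflection that exchanges the two objects of $\pi$, so the solution of (7) is $x_o$.

*Finding a frame.* A frame sufficiently close to the model positions has 1-good data, by the identities above and the bounds on $\Sigma$. A uniformly random frame is that close with probability at least $c$.

Draw $\lceil C\log m\rceil$ random frames. Estimate the data of each to a small constant accuracy, using medians of averages and $O(\log m)$ probes. Keep the first frame whose estimate is 2-good. With probability at least $1-C/m$, a frame is kept and its true data $\theta$ are 3-good.

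*Estimating its data.* Use a sufficiently small constant multiple of $m$ fresh probes to compute two estimates. The first is a median of averages, which is within $\delta_0=C\sqrt{(\log m)/m}$ of $\theta$ with probability at least $1-C/m$. The second is the plain average, whose mean squared error is at most $C/m$. Let $\hat\theta$ be the projection of the second onto the ball of radius $\delta_0$ around the first.

Let $\mathcal A$ be the event that the frame selection and the median both succeed. On $\mathcal A$, the ball contains $\theta$. Thus $|\hat\theta-\theta|\le2\delta_0$, the vector $\hat\theta$ is 4-good, and the projection does not increase the error.

Compute $(\hat H,\hat x_o)$ from $\hat\theta$, and turn each later probe into the reading $(\hat H\hat v,\hat b)$. All three claims hold with $\delta=C(|\hat\theta-\theta|+m^{-1/2})$. ∎

We now condition on a calibration outcome in $\mathcal A$. An average of $q$ readings has mean squared error at most $C(\delta^2+1/q)$.

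To *locate* an object $i\ne o$, average $q$ readings of $(i,o)$ and project the result onto the ball of radius $1+\sqrt d$, which contains $(w_{io},b_{io})$. Using the projected values, return $\hat x_o-2(\hat w\cdot\hat x_o+\hat b)\hat w$. This formula is exact at the true inputs and Lipschitz on bounded sets. Its mean squared error is therefore at most

$$C(\delta^2+1/q).\tag{8}$$

For $i=o$, return $\hat x_o$.

### D.2 Rigidity of a Grid

In the rest of the proof, $K\ge20d$ is an integer, $r=1/K$, $N=K^d$, and $\Lambda=\{0,r,\dots,1\}^d$. An *edge* $e=(\alpha,\beta)$ joins two distinct vertices of a common grid cell and has a fixed orientation. There are $O(N)$ edges.

Write $w_e^\circ=(\alpha-\beta)/|\alpha-\beta|$ and $p\wedge q=pq^T-qp^T$. For a field $z:\Lambda\to\mathbb R^d$, define

$$(Dz)_e=(z_\alpha-z_\beta)/r,\qquad(A_0z)_e=w_e^\circ\wedge(Dz)_e.$$

Arrays indexed by edges carry the unnormalized Euclidean norm. Let $\iota$ be the field $\iota_\alpha=\alpha$, and let

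$$U=\{z:\ z_0=0,\ \langle Dz,D\iota\rangle=0\}.$$

**Lemma 4.** *For $z\in U$, with constants depending only on $d$,*

$$\|Dz\|\le C\|A_0z\|,\qquad\max_\alpha|z_\alpha|^2\le C\,\frac{\Gamma(N)}N\,\|Dz\|^2.$$

*Proof.* Split each cell into its $d!$ standard simplices and extend $z$ piecewise affinely to $Q$. Write the Jacobian $(\partial_\nu z_\mu)$ as $F+\varphi I$, where $F$ has trace zero.

If $A_0z$ vanishes on all edges of a simplex, then every edge vector is an eigenvector of $F$. The edges leaving one vertex form a basis, and their differences are also edge vectors. All the eigenvalues therefore agree, and $F=0$. There are finitely many simplex shapes, so equivalence of norms gives

$$\int_Q|F|^2\le Cr^d\|A_0z\|^2.$$

For each $\nu$, choose $\mu\ne\nu$. Equality of the mixed distributional derivatives of $z_\mu$ gives

$$\partial_\nu\varphi=\partial_\mu F_{\mu\nu}-\partial_\nu F_{\mu\mu}.$$

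Hence $\|\nabla\varphi\|_{H^{-1}}\le C\|F\|_{L^2}$. Nečas's inequality states that, on a bounded connected Lipschitz domain, every $\varphi\in L^2$ satisfies $\min_{\lambda\in\mathbb R}\|\varphi-\lambda\|_{L^2}\le C\|\nabla\varphi\|_{H^{-1}}$ (Girault and Raviart, 1986, Chapter I, §2). Thus, for some $\lambda$,

$$\|D(z-\lambda\iota)\|^2\le Cr^{-d}\int_Q|\nabla z-\lambda I|^2\le C\|A_0z\|^2.$$

The first inequality holds because the Lipschitz constant on a cell is at most the largest gradient on its simplices. Since $Dz\perp D\iota$, the left side is at least $\|Dz\|^2$. This proves the first claim.

For the second claim, use the graph Laplacian of the axis-parallel edges. It has an orthonormal eigenbasis of products of cosines, indexed by $k\in\{0,\dots,K\}^d$. Their entries are at most $C/\sqrt N$ in absolute value, and their eigenvalues are

$$\sum_\mu4\sin^2\frac{\pi k_\mu}{2(K+1)}\ge c\,r^2|k|^2.$$

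The Dirichlet energy of $z$ is at most $r^2\|Dz\|^2$. Expanding $z$ in this basis and applying Cauchy–Schwarz gives

$$|z_\alpha-z_0|^2\le\Big(\sum_{k\ne0}\frac C{Nr^2|k|^2}\Big)r^2\|Dz\|^2\le C\,\frac{\Gamma(N)}N\|Dz\|^2.\qquad∎$$

### D.3 The Refine Procedure

**Lemma 5.** *There is $\varepsilon=\varepsilon(d)\in(0,1/100)$ with the following property. Suppose that $h\le\varepsilon r$ and that the learner holds points $y_i$ with $\max_i|y_i-x_i|\le\varepsilon r$. For any integer $B\ge n+N\log K$, it can use $O(B)$ readings to obtain estimates satisfying, for every $i$,*

$$\mathbb E|\hat x_i-x_i|^2\le C\,\Gamma(N)\Big(\delta^2+\frac1B\Big)+C\,\frac{nr^2}B.\tag{9}$$

*Proof.* Since $n$ is large, we may assume $\delta\le\varepsilon$.

*Step 1: select a grid.* The true cube is within Hausdorff distance $2\varepsilon r$ of $\{y_i\}$. The learner chooses any unit cube within Hausdorff distance $3\varepsilon r$ of $\{y_i\}$. We apply a known isometry to all positions and normals so that this cube becomes $[0,1]^d$, and undo it at the end.

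Represent each $\alpha\in\Lambda$ by an object whose estimate is nearest to $\alpha$. Its true position $\xi_\alpha$ satisfies $|\xi_\alpha-\alpha|\le4\varepsilon r$. Distinct sites therefore have distinct representatives, and $|(D\xi-D\iota)_e|\le8\varepsilon$.

Let $w_e$ be the normal of the pair representing the edge $e$. Then $|w_e-w_e^\circ|\le C\varepsilon$ and $w_e\wedge(D\xi)_e=0$. Define

$$z^*=\lambda(\xi-\xi_0),\qquad\lambda=\frac{\|D\iota\|^2}{\langle D\xi,D\iota\rangle}=1+O(\varepsilon).$$

Then $z^*\in\iota+U$ and $|(Dz^*)_e|\le C$.

*Step 2: estimate its shape.* Let $Pg$ be the minimizer of $\|A_0z-g\|$ over $z\in U$. By Lemma 4, $P$ is a well-defined linear map, $PA_0$ is the identity on $U$, and

$$\|DPg\|\le C\|g\|,\qquad|(Pg)_\alpha|^2\le C\,\frac{\Gamma(N)}N\|g\|^2.\tag{10}$$

Put $J=\lceil\log_4B\rceil$ and $q_k=q_0+\lceil2^{k-J}B/N\rceil$, where $q_0$ is a large integer constant. In round $k=1,\dots,J$, average $q_k$ fresh readings of each $w_e$. Let $\hat A_k$ be the operator obtained from $A_0$ by replacing each $w_e^\circ$ with this average. Iterate

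$$z^0=\iota,\qquad z^k=z^{k-1}-P\hat A_kz^{k-1}.$$

This takes $O(N\log B+B)=O(B)$ readings, because $N\log B\le N\log N+B$.

Let $\bar A=\mathbb E\hat A_k$ and $T=(A_0-\bar A)P$. By (10), $\|T\|\le C(\varepsilon+\delta)$ with $C$ depending only on $d$. We choose $\varepsilon$ so that $\|T\|\le1/8$. The true normals annihilate $Dz^*$ and the readings have bias at most $\delta$, so $\|\bar Az^*\|^2\le CN\delta^2$.

The errors $z^k-z^*$ lie in $U$. Substituting into the iteration shows that they equal $Pg^k$, where

$$g^0=A_0(\iota-z^*),\qquad g^k=Tg^{k-1}-\bar Az^*-\chi^k,\qquad\chi^k=(\hat A_k-\bar A)z^{k-1}.$$

Given the earlier rounds, the blocks $\chi_e^k$ are independent and centered, with second moments at most $C|(Dz^{k-1})_e|^2/q_k$.

Let $S_k=\sup_{\|f\|\le1}\mathbb E\langle f,g^k\rangle^2$, where $f$ ranges over deterministic edge arrays. By (10), each coordinate of $(DPg)_e$ is a linear functional of $g$ of norm at most $C$. Hence $\mathbb E|(Dz^{k-1})_e|^2\le C(1+S_{k-1})$ for every $e$. For $\|f\|\le1$, it follows that

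$$\begin{aligned}\mathbb E\langle f,g^k\rangle^2&=\mathbb E\langle f,Tg^{k-1}-\bar Az^*\rangle^2+\sum_e\mathbb E\langle f_e,\chi_e^k\rangle^2\\&\le\frac{S_{k-1}}{32}+CN\delta^2+\frac{C(1+S_{k-1})}{q_k}.\end{aligned}$$

For large $q_0$, this gives $S_k\le S_{k-1}/4+C(N\delta^2+1/q_k)$. Since $S_0\le CN$,

$$S_J\le CN4^{-J}+C\sum_{k=1}^J4^{k-J}\Big(N\delta^2+2^{J-k}\frac NB\Big)\le CN\Big(\delta^2+\frac1B\Big).$$

Write $\eta^2=\Gamma(N)(\delta^2+1/B)$. By the second bound in (10), each coordinate of $(Pg)_\alpha$ is a functional of $g$ of squared norm at most $C\Gamma(N)/N$. Therefore $\mathbb E|z_\alpha^J-z_\alpha^*|^2\le C\eta^2$ for every $\alpha$.

*Step 3: restore translation and scale.* We have

$$\xi_\alpha=\xi_0+\frac{|\xi_{\mathbf e_1}-\xi_0|}{|z^*_{\mathbf e_1}|}\,z_\alpha^*.$$

For small $\varepsilon$, the numerator and denominator both lie in $[1/2,2]$. Locate the representatives of $0$ and $\mathbf e_1$ with $B$ readings each. Substitute these estimates and $z^J$ into the formula, clipping the numerator and denominator to $[1/2,2]$. Division is bounded and Lipschitz on that range, and $|z_\alpha^*|\le C$. By (8) and Step 2, the resulting estimates satisfy $\mathbb E|\hat\xi_\alpha-\xi_\alpha|^2\le C\eta^2$.

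*Step 4: triangulate.* For an object $i$, let $\gamma$ be a site nearest to $y_i$. Since $K\ge20d$, for $\mu=1,2$ there is a site $\alpha_\mu=\gamma\pm10dr\,\mathbf e_\mu$. The vector $\xi_{\alpha_\mu}-x_i$ is within $(\sqrt d/2+8\varepsilon)r\le dr$ of $\pm10dr\,\mathbf e_\mu$. In particular, it is nonzero, and its direction $w_\mu$ is within $0.11$ of $\pm\mathbf e_\mu$.

Let $\hat w_\mu$ be the average of $\lceil B/n\rceil$ readings of $w_\mu$. Choose $\hat x_i$ to minimize

$$\sum_{\mu=1,2}\big|\hat w_\mu\wedge(x-\hat\xi_{\alpha_\mu})\big|^2$$

over the ball $|x-y_i|\le\varepsilon r$, which contains $x_i$.

Suppose first that $|\hat w_\mu-w_\mu|\le0.1$ for both $\mu$. Then the linear map $x\mapsto(\hat w_1\wedge x,\hat w_2\wedge x)$ has least singular value at least $c$. Comparing the objective at $\hat x_i$ and at $x_i$ gives

$$|\hat x_i-x_i|\le C\sum_{\mu=1,2}\big(|\hat\xi_{\alpha_\mu}-\xi_{\alpha_\mu}|+r|\hat w_\mu-w_\mu|\big).$$

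In the other case, the same inequality holds because its left side is at most $2\varepsilon r$. Squaring and taking expectations proves (9). ∎

### D.4 Completing the Proof

Use the values $K=20d,40d,\dots,K_*$, where $K_*$ is the last one with $h\le\varepsilon/K$. Then $K_*$ has order $1/h$, and $N\le n$ at every scale. We maintain the hypothesis of Lemma 5 from one scale to the next.

For $K=20d$, locate each object with a large constant number of readings, and take the median of $O(\log m)$ repetitions. By (8), the hypothesis holds except with probability at most $Cn/m^3$.

To pass from $K$ to $2K$, apply Lemma 5 with $B=\lceil C_2(n+N\log K)\rceil$. Since $\Gamma(N)\le Cr^2N\log K$, the bound (9) is at most

$$Cr^2\Big(\frac1{C_2}+\frac{n\log n\,\log m}m\Big).$$

The condition $m\ge C_0n\log^2n$ makes the second term as small as desired when $C_0$ is large. Choose $C_2$ and then $C_0$ so that the bound is at most $\varepsilon^2r^2/(16d)$. By Markov's inequality, each coordinate then has error at most $\varepsilon r/(2\sqrt d)$ with probability at least $3/4$. The medians of $O(\log m)$ independent runs satisfy the hypothesis at scale $2K$, except with probability at most $Cn/m^3$.

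There are $O(\log n)$ scales, and $N$ grows geometrically. These stages therefore use $O(n\log n\log m)$ probes, which is at most $M/3$ for large $C_0$. Their total failure probability is at most $C/m$.

Finally, apply Lemma 5 at $K_*$ with $B=\lfloor cm\rfloor$, where $c$ is small enough that the call takes at most $M/3$ probes. Conditionally on the success of all earlier stages, each object has mean squared error at most

$$C\,\Gamma(n)\Big(\delta^2+\frac1m\Big)+C\,\frac{nh^2}m.\tag{11}$$

Project all outputs onto the ball of radius $\sqrt d$ around the origin of the calibrated coordinates. This ball contains every $x_i$, so no error increases. If some step is undefined or the query budget runs out, output zeros. The loss is now always bounded, and the failure events contribute at most $C/m$ to its expectation.

Average (11) over the calibration, using Lemma 3. Since $nh^2=\kappa^2n^{1-2/d}\le C\,\Gamma(n)$, the risk is at most $C\,\Gamma(n)/m$. ∎
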